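# A phase transition for the spectral bootstrap test of layer differences in dynamic multiplex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum, Sanna Passino and Gandy test whether the $K$ layers of a network observed at $T$ times differ by comparing their spectral embeddings, with a critical value from a plug-in bootstrap. We ask whether this bootstrap still tracks the statistic when the embedding has more dimensions than the model. The answer is decided by an explicit number $\kappa$, computed from the edge variances. If $\kappa\le1$, the bootstrap is correct to first order. If $\kappa>1$, one surplus dimension makes the test reject a true null hypothesis with probability tending to one. We prove that $\kappa\ge4/K$ for every variance profile. Under a regularity condition that covers blockmodels, the test therefore always fails with four or fewer layers, except possibly when $K=T=4$. For constant variances, $\kappa=(\sqrt K+\sqrt T)^2/(K\sqrt{KT})$. We also show that, with the correct dimension but a weak community, the limiting Type-I error can jump from zero to one at an explicit signal strength.

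## 1 Introduction

Spectral inference for networks starts with the choice of an embedding dimension. The usual advice is to err on the high side, because a missing dimension loses signal while a surplus one only adds noise. For estimation, this advice now has theoretical support (Taing and Levin, 2026). One might expect it to hold for bootstrap tests too, since each resample is embedded with the same surplus as the data.

In this work, we examine that expectation for the test of Baum et al. (2025), which asks whether the layers of a dynamic multiplex graph share their latent positions. Their statistic measures the spread of the layer embeddings around their average. Their bootstrap draws new graphs from that average. Their theory assumes a known dimension, and a simulation with ten layers and fifty nodes shows some inflation of the Type-I error when the dimension is too large.

The outcome turns out to depend on the number of layers. A surplus dimension is a noise direction whose singular value lies at the edge of the noise spectrum. The bootstrap plants this direction in the mean of every resample, after averaging over layers has shrunk it by a factor $\sqrt K$. If it is still strong enough to create an outlying singular value, the resampled layers share part of their surplus dimension. They then look more alike than the observed layers, and the test rejects. We locate this transition exactly, and show that averaging two or three layers never shrinks the direction enough. To our knowledge, this is the first asymptotic analysis of a spectral bootstrap test for networks with a misspecified dimension.

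Section 1.1 reviews related work and Section 2 defines the test. Section 3 states the results and Section 4 evaluates them in examples. All proofs are in Appendix A.

### 1.1 Background and related literature

#### 1.1.1 Network bootstraps and misspecified dimension

The plug-in calibration follows Tang et al. (2017). Levin and Levina (2025) prove consistency results for embedding-based bootstraps when the dimension is known, and Dilworth et al. (2025) document finite-sample failures of plug-in resampling. El Karoui and Purdom (2019) show that a different bootstrap, resampling rows, can fail for covariance eigenvalues in high dimension.

The closest theory is that of Taing and Levin (2026). For weighted networks with constant noise variance, they prove that an over-specified embedding remains consistent at rate $n^{-1/4}$, up to logarithms. Liao et al. (2026) reach a similarly reassuring conclusion for inference with overestimated factor models. Rates cannot settle our question, because the observed and resampled statistics have the same order. We compare their leading constants, for binary edges with unequal variances.

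#### 1.1.2 Spiked random matrices

The emergence of outliers is the transition of Baik et al. (2005). Benaych-Georges and Nadakuditi (2012) give the rectangular formulas for constant variances, which reappear in Section A.5, and Bigot and Male (2021) locate outliers under a variance profile. Our deterministic estimates follow the analysis of the Dyson equation by Ajanki et al. (2019).

Quadratic forms of eigenvectors are the subject of eigenstate thermalization. Much finer estimates than ours are known at the edge for Wigner matrices (Cipolloni et al., 2023) and in the bulk for Wigner-type matrices (Riabov and Erdős, 2024). We need rectangular matrices with a variance profile, at and above the edge, under low-rank perturbations of any norm. We treat them by perturbing the variational formula of Lehner (1999). The use of this formula for spiked models, and of perturbations to extract eigenvector information, follows Bandeira et al. (2024).

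## 2 Problem setting

Throughout, $K\ge2$, $T\ge1$ and the embedding dimension $d$ are fixed, and the number of nodes $n$ tends to infinity.

**Definition 2.1** (Model and embedding; Baum et al., 2024). Let $P\in[0,1]^{nK\times nT}$ have $n\times n$ blocks $P^{k,t}=X^kY^{t\top}$. The unfolded adjacency matrix $A\sim\mathrm{Bernoulli}(P)$ has independent entries. Write its rank-$d$ truncated singular value decomposition as $\hat A_d=U\Sigma V^\top$. The doubly unfolded adjacency spectral embedding is $\hat X=U\Sigma^{1/2}$, $\hat Y=V\Sigma^{1/2}$, and $\hat X^1,\dots,\hat X^K$ are the $n\times d$ blocks of $\hat X$.

The graphs are directed, and self-loops may be kept or deleted. Let $\Pi=K^{-1}\mathbf 1_K\mathbf 1_K^\top\otimes I_n$ be the projection that averages over layers. The null hypothesis $X^1=\dots=X^K$ gives $\Pi P=P$.

**Definition 2.2** (Bootstrap test; Baum et al., 2025). With $\bar{\hat X}=K^{-1}\sum_k\hat X^k$, set
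$$\psi_n=\frac1{K\sqrt{\log n}}\sum_{k=1}^K\|\hat X^k-\bar{\hat X}\|_F .$$
Draw $A^*\sim\mathrm{Bernoulli}(\Pi\hat A_d)$, and let $\psi_n^*$ be the same statistic computed from $A^*$. From $n_{boot}$ such draws, the $p$-value is $(1+\#\{\psi_n^*>\psi_n\})/(1+n_{boot})$.

We truncate the entries of $\Pi\hat A_d$ to $[0,1]$ before sampling. We fix a level $\alpha\in(0,1)$ and allow any $n_{boot}\ge1/\alpha$, possibly growing with $n$. Probabilities refer jointly to the data and the resample. By Markov's inequality, the Type-I error tends to one if $\mathbb P(\psi_n^*>\psi_n)\to0$, and to zero if $\mathbb P(\psi_n^*>\psi_n)\to1$.

## 3 Methods and results

Let $\mathcal R$ and $\mathcal C$ be the disjoint sets of row and column indices of $P$. Define a symmetric matrix $S$ on $\mathcal R\cup\mathcal C$ by $S_{ab}=S_{ba}=P_{ab}(1-P_{ab})/n$ for $a\in\mathcal R$, $b\in\mathcal C$, with all other entries zero. Set
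$$\tau=\min_{x>0}\ \max_a\ \{1/x_a+(Sx)_a\}.\tag{1}$$
Lemma A.1 shows that the minimizer $m$ is unique, and that there is a unique positive probability vector $w$ such that, entrywise,
$$1/m+Sm=\tau,\qquad Sw=w/m^2.\tag{2}$$
As we shall see, $\tau\sqrt n$ is the largest singular value of the noise to first order, and $w$ describes how its top singular vectors spread their mass. The threshold parameter is
$$\kappa=\frac{4\tau^2}{K}\Big(\sum_{a\in\mathcal R}w_am_a\Big)\Big(\sum_{b\in\mathcal C}w_bm_b\Big).\tag{3}$$
All of these quantities may depend on $n$.

### 3.1 Key results

**Assumption 1** (Dense null model). We have $\Pi P=P$. The rank $r$ of $P$ is fixed, $\sigma_r(P)\ge cn$, and all entries of $P$ lie in $[\delta,1-\delta]$, for constants $c,\delta>0$.

**Assumption 2** (No exceptional nodes). The entries of $m$ are bounded uniformly in $n$.

Assumption 2 prevents a few nodes of unusually large variance from carrying the top of the noise spectrum. Theorem 3.2 gives sufficient conditions for it.

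**Theorem 3.1** (Surplus dimensions). *Under Assumptions 1 and 2, let $d>r$. Then*
$$\psi_n=\frac{n^{1/4}}{K}\sqrt{\frac{(K-1)(d-r)\,\tau}{\log n}}\;\{1+o_P(1)\}.$$

1. *If $\liminf\kappa>1$, there is $\eta>0$ such that $\mathbb P\{\psi_n^*\le(1-\eta)\psi_n\}\to1$. The Type-I error tends to one.*
2. *If $\limsup\kappa\le1$, then $\psi_n^*/\psi_n\to1$ in probability.*

The threshold does not depend on the number of surplus dimensions. In case 2, multiplying the bootstrap values by any fixed factor above one sends the Type-I error to zero. We do not determine the limiting level of the unmodified test in that case.

**Theorem 3.2** (Value of the threshold). *Let Assumption 1 hold, and put*
$$\kappa_0=\frac{(\sqrt K+\sqrt T)^2}{K\sqrt{KT}}.$$

1. *We have $\kappa\ge4/K$. If Assumption 2 holds and $K\ne T$, then $\liminf\kappa>4/K$.*
2. *If the variances $P_{ab}(1-P_{ab})$ are all equal, then $\kappa=\kappa_0$.*
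3. *Suppose that the variances lie in $[s_-,s_+]$, that every row of $P$ occurs at least $\pi nK$ times, and that every column occurs at least $\pi nT$ times. Then $\kappa\le\kappa_0\,s_+/(\pi s_-)$.*
4. *Suppose there are $c>0$ and $\varepsilon_n\to0$ such that, for all $\varepsilon\in[\varepsilon_n,1]$, each row of $P$ is within supremum distance $\varepsilon$ of at least $c\varepsilon n$ rows, and likewise for columns. Then Assumption 2 holds.*

Part 4 covers blockmodels whose communities have sizes proportional to $n$. It also covers their degree-corrected versions when the degree parameters have a density bounded below on an interval.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $K\le4$ and $(K,T)\ne(4,4)$. For every $d>r$, the Type-I error tends to one.*

This follows from part 1 of each theorem. The range of $K$ is best possible, since $\kappa_0\le1$ when $K=T\ge4$. The corollary includes $K=2$, which arises whenever the test is applied to pairs of layers to locate a difference.

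Knowing the true rank does not remove the problem if one dimension is weak.

**Theorem 3.3** (A weak community). *Fix $p\in(0,1)$ and $\theta\ge0$, and let $\zeta\in\{\pm1\}^n$ satisfy $\sum_i\zeta_i=0$. Let $d=2$, and let the edge probabilities in every layer and at every time be*
$$p+\sqrt{\frac{\theta\,p(1-p)}{nKT}}\;\zeta_i\zeta_j .$$
*Put $\theta_c=\sqrt{KT}$, write $\bar x=\max(x,\theta_c)$, and define*
$$\Lambda(x)=\frac{K(1+T/\bar x)^{3/2}}{(\bar x+K)^{1/2}},\qquad \theta^*=\bar\theta+T+1-\frac{(K-2)T}{\bar\theta}-\frac{(K-1)T^2}{\bar\theta^{2}} .$$
*Then $\psi_n^*/\psi_n\to\{\Lambda(\theta^*)/\Lambda(\theta)\}^{1/2}$ in probability. With*
$$\theta_0=\frac{T\{K-2+\sqrt{K^2+4T(K-1)}\}}{2(T+1)},$$
*the Type-I error tends to one if $\bar\theta>\theta_0$, and to zero if $\theta_c<\theta<\theta_0$. The latter interval is nonempty exactly when $\kappa_0<1$.*

For $\theta>0$, the dimension $d=2$ is correct. The second singular value of the mean has order $\sqrt n$, so this model lies outside the assumptions of Baum et al. (2025).

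### 3.2 The contribution of one dimension

The direction of the failure comes from the next result: a dimension at the noise edge contributes more to the statistic than any outlier does. For $u\in\mathbb R^{nK}$, let $u^k$ be its layer blocks and $\bar u$ their average. Put $c_K=(K-1)/K^2$.

**Theorem 3.4.** *Under Assumptions 1 and 2, let $E\sim\mathrm{Bernoulli}(P)-P$. Let $B=\Pi B$ be deterministic, of bounded rank and any norm, and let $R$ be any random matrix with $\|R\|=o_P(1)$. For fixed $l$, let $z$ and $u$ be the $l$-th singular value and left singular vector of $n^{-1/2}E+B+R$. Then $z\ge\tau-o_P(1)$, and there is $c>0$ such that, for every $k$:*

1. *if $z=\tau+o_P(1)$, then $z\|u^k-\bar u\|^2=c_K\tau+o_P(1)$;*
2. *if $z=O_P(1)$, then $z\|u^k-\bar u\|^2\le c_K\{\tau-c(z-\tau)/z^2\}+o_P(1)$;*
3. *if $z\to\infty$ in probability, then $z\|u^k-\bar u\|^2=o_P(1)$.*

## 4 Examples

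The table evaluates Theorem 3.3 at $\theta=0$, an Erdős–Rényi null with one surplus dimension. The entries come from the formulas, not from simulation.

| $(K,T)$ | (2, 1) | (2, 3) | (3, 3) | (4, 3) | (10, 3) | (2, 160) | (13, 160) |
|---|---|---|---|---|---|---|---|
| $\kappa_0$ | 2.06 | 2.02 | 1.33 | 1.005 | 0.44 | 5.53 | 0.45 |
| limit of $\psi_n^*/\psi_n$ | 0.76 | 0.70 | 0.87 | 0.998 | 1 | 0.24 | 1 |

More time points can hurt. With five layers, $\kappa_0<1$ exactly when $T\le34$, and for large $K$ the transition occurs at $T\sim K^3$. For $(K,T)=(10,3)$, the Type-I error in Theorem 3.3 tends to zero when $5.48<\theta<8.40$, and to one when $\theta>8.41$.

The misspecification experiment of Baum et al. (2025) has $K=10$ and $T=3$. If its two communities have equal size, solving (2) gives $\kappa\approx0.48$. That design lies on the safe side of the transition, so the inflation seen there is not the first-order failure found here.

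## 5 Conclusion

A surplus embedding dimension can turn the bootstrap test for layer differences into one that almost always rejects. The transition is at $\kappa=1$, and tests on two or three layers are always above it. If the dimension is in doubt, one can calibrate $\psi_n$ by permuting the $K$ entries $A^{1,t}_{ij},\dots,A^{K,t}_{ij}$ independently for each $(i,j,t)$. The standard randomization argument controls the level for every $n$ and $d$; see Davis et al. (2023) for a related permutation test.

Our results concern dense directed graphs and first-order limits. Whether the level tends to $\alpha$ when $\kappa<1$ depends on the fluctuations of edge singular vectors, and remains open.

## A Proofs

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Operations on vectors are entrywise. For an $nK\times nT$ matrix $B$, put $\breve B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$. Let
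$$E\sim\mathrm{Bernoulli}(P)-P,\qquad H=n^{-1/2}\breve E,\qquad G(z)=(z-H)^{-1}.$$
Let $\mathcal S[Z]$ be the diagonal matrix with entries $\sum_bS_{ab}Z_{bb}$, so that $\|\mathcal S[Z]\|\le Cn^{-1}\sum_b|Z_{bb}|$.

### A.1 Intermediate results

**Lemma A.1.** *Under Assumption 1, (1) has a unique minimizer $m$, and (2) holds for a unique positive probability vector $w$. Moreover $\tau\asymp1$ and*
$$\sum_{a\in\mathcal R}w_a=\sum_{b\in\mathcal C}w_b=\sum_a\frac{w_a}{\tau m_a}=\frac12.\tag{4}$$

*Proof.* The objective in (1) is convex, and diverges when any coordinate tends to $0$ or $\infty$. At a minimizer $m$, some convex combination of the gradients of the active terms vanishes. Its weights $w$ satisfy $Sw=w/m^2$. Irreducibility of $S$ forces $w>0$, so every term is active and (2) holds.

The strictly convex function $\langle w,1/x+Sx\rangle$ lies below the objective and attains its minimum $\tau$ at $m$. Hence $m$ is unique. So is $w$, because $w/m$ is a Perron vector of $F=\operatorname{diag}(m)S\operatorname{diag}(m)$. Its eigenvalue is one, so $\|F\|=1$.

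Taking $x=\mathbf 1$ gives $\tau\le C$. Also $m\ge1/\tau$, so $\tau\ge(Sm)_a\ge c/\tau$. Finally,
$$\sum_{\mathcal R}\frac{w_a}{m_a}=\sum_{\mathcal R}m_a(Sw)_a=\sum_{\mathcal C}w_b(Sm)_b=\sum_{\mathcal C}w_b\Big(\tau-\frac1{m_b}\Big).$$
Thus $\sum_aw_a/m_a=\tau\sum_{\mathcal C}w_b$. The same holds with $\mathcal R$ in place of $\mathcal C$, which gives (4). ∎

The Dyson equation $1/m(z)+Sm(z)=z$ has a unique solution of the form $m_a(z)=\int(z-x)^{-1}\mu_a(dx)$, with symmetric, compactly supported probability measures $\mu_a$ (Ajanki et al., 2019). Iterating $x\mapsto1/(z-Sx)$ from $x=0$ produces power series in $1/z$ with nonnegative coefficients, which increase to the moment series of the $\mu_a$. For real $z\ge\tau$, induction with (2) bounds every iterate by $m$. Hence each $\mu_a$ is supported in $[-\tau,\tau]$, and $1/z\le m(z)\le m$. Uniqueness in Lemma A.1 gives $m(\tau)=m$.

The entries of $m(z)$ on $\mathcal R$ do not depend on the layer. Write $M(z)=\operatorname{diag}m(z)$, with diagonal blocks $M_{\mathcal R}$ and $M_{\mathcal C}$. Assumptions 1 and 2 are in force for the rest of this subsection.

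**Lemma A.2.** *We have $m_a\asymp1$ and $w_a\asymp1/n$. Moreover:*

*(a) $m_a-m_a(\tau+\varepsilon)\asymp\sqrt\varepsilon$ for $0<\varepsilon\le1$, and $\|M(z)-M(z')\|\le C|z-z'|^{1/2}$ for $z,z'\ge\tau$.*

*(b) For every vector $g$ there is $f$ with $\|f\|_\infty\le C\|g\|_\infty$ and $f-S(m^2f)=g-\langle w,g\rangle\mathbf 1$.*

*Proof.* The first claims follow from $m\ge1/\tau$, Assumption 2, $w=m^2Sw$ and (4).

(a) Put $\tilde m=m(\tau+\varepsilon)$ and $e=m-\tilde m\ge0$. Subtracting the two Dyson equations gives
$$\varepsilon+Se=\frac e{m\tilde m}=\frac e{m^2}+\frac{e^2}{m^2\tilde m}.$$
By the first equality, each $e_a$ is comparable to $\varepsilon$ plus the average of $e$ on the other side of the bipartition. So all the $e_a$ are comparable to one another. Pairing with $w$ and using (2) gives $\langle w,e^2/(m^2\tilde m)\rangle=\varepsilon$, whence $e_a\asymp\sqrt\varepsilon$. The Hölder bound follows because $m_a(z)$ is bounded, convex and decreasing.

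(b) Let $h=nw/m^2\asymp1$ and $Q_{ab}=S_{ab}m_b^2h_b/h_a$. By (2), $Q$ is a stochastic matrix, reversible with respect to $wh$. All entries of $\{(I+Q)/2\}^2$ are at least $c/n$. By Doeblin's argument, $I-Q$ has an inverse, bounded in supremum norm, on the vectors orthogonal to $wh$. Take $f=h\,(I-Q)^{-1}\{(g-\langle w,g\rangle\mathbf 1)/h\}$. ∎

We use two published results about $H$.

**Norm bound.** For deterministic symmetric $X_0$, with probability tending to one uniformly in $X_0$,
$$\lambda_{\max}(X_0+H)\le\inf_{Z\succ0}\lambda_{\max}\big(X_0+Z^{-1}+\mathbb E[HZH]\big)+Cn^{-1/6}\log n.\tag{5}$$
This is the sharp concentration inequality of Brailovskaya and van Handel (2024, Section 2.3.2), which builds on Bandeira et al. (2023), combined with Lehner's formula (Bandeira et al., 2024, equation (1.6)). Their parameters here are $\sigma=O(1)$ and $v,\sigma_*,R=O(n^{-1/2})$.

**Isotropic law.** For fixed $\varepsilon>0$ and deterministic unit vectors $x,x'$, with probability at least $1-Cn^{-2}$,
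$$\sup_{\tau+\varepsilon\le z\le1/\varepsilon}|\langle x,\{G(z)-M(z)\}x'\rangle|\le n^{-1/3}.\tag{6}$$
This follows from Erdős et al. (2019, Theorem 2.1 and Corollary 2.3), which require no lower bound on the variances.

**Lemma A.3.** *Fix $L,\varepsilon>0$. For large $n$ and every deterministic $Z$ with $0\prec Z\preceq LI$,*
$$\mathbb P\{H\preceq Z^{-1}+\mathcal S[Z]+\varepsilon I\}\ge1-4e^{-c\varepsilon^2n}.$$
*In particular, $\|H\|\le\tau+o_P(1)$.*

*Proof.* The matrix $\mathbb E[HZH]-\mathcal S[Z]$ has entries $S_{ab}Z_{ab}$, so its Frobenius norm is $O(Ln^{-1/2})$. By (5), the median of $\lambda_{\max}(H-Z^{-1}-\mathcal S[Z])$ is at most $o(1)$. This eigenvalue is a convex, $O(n^{-1/2})$-Lipschitz function of independent bounded entries, so the inequality of Talagrand (1995) gives the tail bound. For the last claim, take $Z=M(\tau)$ and note that the spectrum of $H$ is symmetric. ∎

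The next two lemmas and Theorem 3.4 concern arbitrary deterministic sequences $B$. By conditioning, they also apply to random $B$ independent of $E$.

**Lemma A.4** (Singular values). *Let $B$ have bounded rank, fix $l$, and put $z_l=\sigma_l(n^{-1/2}E+B)$.*

*(a) We have $z_l\ge\tau-o_P(1)$.*

*(b) Fix $\varepsilon>0$ and a deterministic $z\in[\tau+\varepsilon,1/\varepsilon]$. Put $\beta_l(z)=\sigma_l\{M_{\mathcal R}(z)^{1/2}BM_{\mathcal C}(z)^{1/2}\}$. With probability tending to one, $\beta_l(z)\ge1+\varepsilon$ implies $z_l>z$, and $\beta_l(z)\le1-\varepsilon$ implies $z_l\le z$.*

*Proof.* (a) By Lemma A.2(a) and (6), there is a constant $L$ such that, for every small fixed $\varepsilon$,
$$\frac1{n(K+T)}\operatorname{tr}\{G(\tau+\varepsilon)-G(\tau+L\varepsilon)\}\ge\sqrt\varepsilon-o_P(1).$$
Fix $j$ and $\gamma>0$. If at most $j$ eigenvalues of $H$ exceed $\tau-\gamma$, the left side is at most $L\varepsilon/\gamma^2+o_P(1)$. For small $\varepsilon$ these bounds are incompatible. Hence $\sigma_j(n^{-1/2}E)\ge\tau-o_P(1)$ for every fixed $j$, and interlacing gives (a).

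(b) On the event $\|H\|<z$, Sylvester's law of inertia shows that $z_l>z$ exactly when the $l$-th largest eigenvalue of $G^{1/2}\breve BG^{1/2}$ exceeds one. Write $\breve B=O\Omega O^\top$, where the columns of $O$ are an orthonormal basis of its range. The nonzero eigenvalues in question are those of $(O^\top GO)^{1/2}\Omega(O^\top GO)^{1/2}$.

By (6), replacing $G$ with $M$ here is a congruence by a matrix $I+o_P(1)$. By Ostrowski's theorem, this multiplies each eigenvalue by $1+o_P(1)$, whatever the norm of $\Omega$. The positive eigenvalues of $M^{1/2}\breve BM^{1/2}$ are the nonzero $\beta_l(z)$. ∎

**Lemma A.5** (Singular vectors). *Let $B$ have bounded rank. Let the random pair $(z,\xi)$ satisfy*
$$\|\xi\|=1,\qquad\tau\le z=O_P(1),\qquad\|(H+\breve B-z)\xi\|=o_P(1).$$
*Put $y=\breve B\xi$ and $M=M(z)$.*

*(a) For deterministic unit $x$, $\langle x,\xi\rangle=\langle x,My\rangle+o_P(1)$.*

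*(b) Uniformly over any deterministic family of $e^{o(n)}$ symmetric matrices $D$ of bounded norm,*
$$\langle\xi,(D-\mathcal S[MDM])\xi\rangle=\langle My,DMy\rangle+o_P(1).\tag{7}$$

*(c) If $z=\tau+o_P(1)$, then $\|y\|=o_P(1)$, and $\sum_ag_a\xi_a^2=\langle w,g\rangle+o_P(1)$ for deterministic $g$ with bounded entries.*

*Proof.* We may restrict to an event on which $z\le C$. Then $y=(z-H)\xi+o_P(1)$ is bounded with probability tending to one. It lies in the range of $\breve B$, a deterministic space of bounded dimension with orthonormal basis $O$.

(a) Fix $\varepsilon>0$ and put $G=G(z+\varepsilon)$. Then $\xi=Gy+\varepsilon G\xi+o_P(1)$. By (6) and Lemma A.2(a),
$$\langle x,Gy\rangle=\langle x,My\rangle+O(\sqrt\varepsilon)+o_P(1).$$
Also $\varepsilon\|Gx\|\le\varepsilon\|G\|^{1/2}\langle x,Gx\rangle^{1/2}\le C\sqrt\varepsilon$ with probability tending to one. Let $\varepsilon\downarrow0$.

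(b) Fix a small $\nu\ne0$. Let $z_0\ge\tau$ be the point nearest to $z$ in a deterministic grid of mesh $\nu^4$, and set
$$Z=\{M(z_0)^{-1}-\nu D\}^{-1},\qquad Z_1=Z+\nu^{-2}ZOO^\top Z.$$
Lemma A.2(a) and the Dyson equation give, in operator norm,
$$Z=M+\nu MDM+O(\nu^2),\qquad Z^{-1}+\mathcal S[Z]=z-\nu(D-\mathcal S[MDM])+O(\nu^2).$$
The matrix $Z_1-Z$ is positive semidefinite with bounded trace for fixed $\nu$, so $\mathcal S[Z_1]=\mathcal S[Z]+o(1)$. By Woodbury's identity,
$$Z_1^{-1}=Z^{-1}-O(\nu^2I+O^\top ZO)^{-1}O^\top.$$
For $J\succ0$ we have $\langle q,J^{-1}q\rangle\ge2\langle q,q'\rangle-\langle q',Jq'\rangle$. Taking $q=O^\top\xi$ and $q'=O^\top y$ yields
$$\langle\xi,Z_1^{-1}\xi\rangle\le\langle\xi,Z^{-1}\xi\rangle-2\langle y,\xi\rangle+\langle y,Zy\rangle+\nu^2\|y\|^2.$$

Apply Lemma A.3 to $Z_1$ with $\varepsilon=\nu^2$, using a union bound over the grid and the family of matrices $D$. Since $\langle\xi,H\xi\rangle=z-\langle y,\xi\rangle+o_P(1)$, we obtain
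$$\nu\big\{\langle\xi,(D-\mathcal S[MDM])\xi\rangle-\langle My,DMy\rangle\big\}\le\langle y,My\rangle-\langle y,\xi\rangle+C\nu^2+o_P(1).$$
By (a), applied to the columns of $O$, the first two terms on the right cancel up to $o_P(1)$. Use both signs of $\nu$, divide by $|\nu|$, and let $\nu\to0$.

(c) Take $D=\operatorname{diag}(nw/m^2)\succeq cI$. By (2) and Lemma A.2(a), the left side of (7) is $o_P(1)$, so $\|y\|=o_P(1)$. Then take $D=\operatorname{diag}f$, with $f$ from Lemma A.2(b). ∎

The last lemma shows that the resample has essentially the same noise as the data. In the setting of Theorem 3.3, we let $P=p\mathbf 1\mathbf 1^\top$ define $S$ and $E$, and write the matrix of edge probabilities as $P+\sqrt n\,\Theta$. In the setting of Theorem 3.1, put $\Theta=0$.

**Lemma A.6** (The resample). *In either setting, on a suitable probability space,*
$$n^{-1/2}A=n^{-1/2}E+(n^{-1/2}P+\Theta)+R,\qquad n^{-1/2}A^*=n^{-1/2}E^*+n^{-1/2}\Pi\hat A_d+R^*.$$
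*Here $E^*$ has the law of $E$ and is independent of $A$, and $\|R\|+\|R^*\|=o_P(1)$.*

*Proof.* Call a matrix *small* if it equals $\Delta_1+\Delta_2$, where the entries of $\Delta_1$ are uniformly $o_P(1)$ and $\|\Delta_2\|_F=o_P(\sqrt n)$. Sums of small matrices are small, and $\Pi$ preserves smallness.

*Step 1: coupling.* Suppose that $Q-P$ is small, and let $\tilde Q$ be the truncation of $Q$ to $[0,1]$. With probability tending to one, $P+\Delta_1$ has entries in $[0,1]$, so $\|\tilde Q-Q\|_F\le\|\Delta_2\|_F$.

Generate $A_Q\sim\mathrm{Bernoulli}(\tilde Q)$ and $A_P\sim\mathrm{Bernoulli}(P)$ from common uniform variables independent of $Q$. Given $Q$, the matrix $N=A_Q-A_P-(\tilde Q-P)$ has independent centred entries, with $\mathbb EN_{ab}^4\le\mathbb EN_{ab}^2\le|Q_{ab}-P_{ab}|$. Latała (2005) proves that
$$\mathbb E\|N\|\le C\Big\{\max_a\Big(\sum_b\mathbb EN_{ab}^2\Big)^{1/2}+\max_b\Big(\sum_a\mathbb EN_{ab}^2\Big)^{1/2}+\Big(\sum_{a,b}\mathbb EN_{ab}^4\Big)^{1/4}\Big\}.$$
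By Cauchy–Schwarz, all row and column sums of $|Q-P|$ are uniformly $o_P(n)$. Hence $A_Q=Q+(A_P-P)+o_P(\sqrt n)$ in operator norm. Deleting self-loops changes a matrix by $O(1)$ in norm.

Taking $Q=P+\sqrt n\,\Theta$ proves the first representation. For the second, take $Q=\Pi\hat A_d$ with fresh uniform variables. It remains to show that $\hat A_d-P$ is small.

*Step 2: the first $r$ dimensions.* Put $W=A-P$, so that $\|W\|=O_P(\sqrt n)$. Let $\Phi_1,\Phi_2$ project onto the column and row spaces of $P$, and let $\hat\Phi_1,\hat\Phi_2$ do the same for $\hat A_r$. Wedin's theorem gives $\|\hat\Phi_i-\Phi_i\|=O_P(n^{-1/2})$. Therefore
$$\hat A_r-P=W-\hat\Phi_1^\perp W\hat\Phi_2^\perp-\hat\Phi_1^\perp P\hat\Phi_2^\perp=\Phi_1W+W\Phi_2-\Phi_1W\Phi_2+\Delta,$$
where $\Delta$ has bounded rank and norm $O_P(1)$.

Since $P$ has bounded entries and $\sigma_r(P)\ge cn$, its first $r$ singular vectors have entries $O(n^{-1/2})$. So the $\Phi_i$ have entries $O(1/n)$. The entries of $W$ are bounded and independent, with means $O(n^{-1/2})$ apart from deleted self-loops. Hoeffding's inequality shows that the entries of $\Phi_1W+W\Phi_2-\Phi_1W\Phi_2$ are uniformly $o_P(1)$. Thus $\hat A_r-P$ is small.

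*Step 3: the remaining dimensions.* Let $(z_l,u_l,v_l)$ be the singular triples of $n^{-1/2}A$, and fix $r<l\le d$. By Weyl's inequality and Lemma A.4(a), Lemma A.5 applies to $\xi=(u_l,v_l)/\sqrt2$ and $z=\max(z_l,\tau)$, with $B=n^{-1/2}P+\Theta$.

Let $D$ range over the coordinate projections of rank at most $n^{2/3}$. There are $e^{o(n)}$ of them, and $\|\mathcal S[MDM]\|=O(n^{-1/3})$. In both settings, the range of $\breve B$ has an orthonormal basis with entries $O(n^{-1/2})$, so $\|DMy\|=o_P(1)$ uniformly. By (7), $\|D\xi\|=o_P(1)$ uniformly.

In particular, the entries of $\xi$ larger than $n^{-1/3}$ in modulus have total squared mass $o_P(1)$. Removing them from $u_l$ and $v_l$ changes $\sqrt n\,z_lu_lv_l^\top$ by $o_P(\sqrt n)$ in Frobenius norm, and leaves entries $O_P(n^{-1/6})$. So this matrix is small. ∎

### A.2 Proof of Theorem 3.4

*Proof.* The lower bound on $z$ is Lemma A.4(a). Let $v$ be the right singular vector. As $(I-\Pi)B=0$, we have
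$$z(I-\Pi)u=(I-\Pi)(n^{-1/2}E+R)v.$$
Hence $z\|u^k-\bar u\|^2=O_P(1/z)$, which proves part 3.

Now let $z=O_P(1)$. We may replace $z$ by $\max(z,\tau)$ and apply Lemma A.5 to $\xi=(u,v)/\sqrt2$. Put $\gamma_k=e_k-\mathbf 1_K/K$. Let $D$ equal $(\gamma_k\gamma_k^\top-c_KI_K)\otimes I_n$ on $\mathcal R$, and zero elsewhere.

The $K\times K$ factor has trace zero, and neither $S$ nor $M$ depends on the layer. Thus $\mathcal S[MDM]=0$. The vector $(My)_{\mathcal R}$ is the same in every layer, so $\gamma_k^\top\otimes I_n$ annihilates it. Identity (7) becomes
$$\|u^k-\bar u\|^2=c_K\{1-2\|(My)_{\mathcal R}\|^2\}+o_P(1).\tag{8}$$
Part 1 follows from Lemma A.5(c).

For part 2, the block form of $\breve B$ gives $\langle y_{\mathcal R},\xi_{\mathcal R}\rangle=\langle y_{\mathcal C},\xi_{\mathcal C}\rangle$. The vector $(y_{\mathcal R},0)$ lies in the range of $\breve B$, so Lemma A.5(a) gives
$$2\langle y_{\mathcal R},M_{\mathcal R}y_{\mathcal R}\rangle=\langle y,\xi\rangle+o_P(1)=z-\langle\xi,H\xi\rangle+o_P(1)\ge z-\tau-o_P(1).$$
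The Dyson equation gives $zm_a(z)=1+m_a(z)(Sm(z))_a\ge1+c/z^2$. Therefore
$$2z\|(My)_{\mathcal R}\|^2\ge(1+c/z^2)(z-\tau)-o_P(1).$$
Multiply (8) by $z$ and insert this bound. ∎

### A.3 Proof of Theorem 3.1

*Proof.* In terms of the singular triples $(z_l,u_l,v_l)$ of $n^{-1/2}A$,
$$\|\hat X^k-\bar{\hat X}\|_F^2=\sqrt n\sum_{l\le d}z_l\|u_l^k-\bar u_l\|^2.\tag{9}$$
For $l\le r$, $z_l\to\infty$. For $r<l\le d$, Weyl's inequality and Lemmas A.3 and A.4(a) give $z_l=\tau+o_P(1)$. Theorem 3.4 now yields the formula for $\psi_n$.

*The planted directions.* Let $\xi_l=(u_l,v_l)/\sqrt2$. For distinct $l,l'\in\{r+1,\dots,d\}$, Lemma A.5 applies with $z=\tau$ to $\xi_l$ and to $(\xi_l\pm\xi_{l'})/\sqrt2$. In each case $y=o_P(1)$. In particular, $u_l$ and $v_l$ are asymptotically orthogonal to every deterministic unit vector.

Fix $\varepsilon\in(0,1]$. Write $\tilde m=m(\tau+\varepsilon)$ and $\tilde M=\operatorname{diag}\tilde m$. The symmetric matrix $(\Pi-I/K)\tilde M_{\mathcal R}$ has zero diagonal, so its quadratic forms in the vectors above are $o_P(1)$ by (7). Lemma A.5(c) and polarization then give, for all $l,l'\in\{r+1,\dots,d\}$,
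$$\langle\Pi u_l,\tilde M_{\mathcal R}\Pi u_{l'}\rangle=\frac{2\delta_{ll'}}K\sum_{\mathcal R}w_a\tilde m_a+o_P(1),\qquad\langle v_l,\tilde M_{\mathcal C}v_{l'}\rangle=2\delta_{ll'}\sum_{\mathcal C}w_b\tilde m_b+o_P(1).\tag{10}$$

*The spectrum of the resample.* By Lemma A.6, the resample has the form in Theorem 3.4, with $B=B_0+B_1$, where
$$B_0=n^{-1/2}\Pi\hat A_r,\qquad B_1=\sum_{r<l\le d}z_l\,\Pi u_lv_l^\top.$$
Since $\|B_0-n^{-1/2}P\|=O_P(1)$, the matrix $B_0$ has $r$ diverging singular values. Its column and row spaces are within angle $o_P(1)$ of those of $P$.

Put $\tilde B_i=\tilde M_{\mathcal R}^{1/2}B_i\tilde M_{\mathcal C}^{1/2}$. By the orthogonality noted above, projecting $\tilde B_1$ off the column and row spaces of $\tilde B_0$ changes it by $o_P(1)$. So, up to $o_P(1)$, the nonzero singular values of $\tilde B_0+\tilde B_1$ are those of $\tilde B_0$ together with those of $\tilde B_1$. By (10), for $r<l\le d$,
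$$\beta_l(\tau+\varepsilon)^2=\kappa(\varepsilon)+o_P(1),\qquad\kappa(\varepsilon)=\frac{4\tau^2}K\Big(\sum_{\mathcal R}w_a\tilde m_a\Big)\Big(\sum_{\mathcal C}w_b\tilde m_b\Big).$$
Lemma A.2(a) shows that $\kappa-\kappa(\varepsilon)\asymp\sqrt\varepsilon$.

Let $z_l^*$ be the singular values of $n^{-1/2}A^*$. The first $r$ diverge, so they contribute $o_P(1)$ to the sum in (9).

*Case 1.* If $\liminf\kappa>1$, choose $\varepsilon$ with $\liminf\kappa(\varepsilon)>1$. Lemma A.4(b) and Weyl's inequality give $\tau+\varepsilon/2\le z_l^*\le3\tau$ for $r<l\le d$, with probability tending to one. By part 2 of Theorem 3.4, each of these dimensions contributes at most $c_K(\tau-c\varepsilon)+o_P(1)$ to the sum in (9). In the data each contributes $c_K\tau+o_P(1)$, and the claim follows.

*Case 2.* If $\limsup\kappa\le1$, then $\limsup\kappa(\varepsilon)<1$ for every $\varepsilon$. Lemma A.4 gives $z_l^*=\tau+o_P(1)$ for $r<l\le d$. Part 1 of Theorem 3.4 gives $\psi_n^*/\psi_n\to1$. ∎

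### A.4 Proof of Theorem 3.2

*Proof.* **Part 1.** By (4), $2w$ is a probability vector on each of $\mathcal R$ and $\mathcal C$. Let $x_1,x_2$ be the corresponding means of $\tau m$, and $q_1,q_2$ the means of $1/(\tau m)$. Then $q_1+q_2=1$ by (4), and Jensen's inequality gives
$$K\kappa=x_1x_2\ge\frac1{q_1q_2}\ge4.$$

Suppose that Assumption 2 holds and $K\kappa\to4$ along a subsequence. Then $q_i\to1/2$ and $x_i\to2$, so
$$\sum_aw_a\frac{(\tau m_a-2)^2}{\tau m_a}=\frac{x_1+x_2}2-2\to0.$$
Since $w_a\asymp1/n$ and $\tau m_a\asymp1$, the unweighted average of $\tau m-1$ tends to one on each side. But (2) gives
$$\sum_{\mathcal R}(\tau m_a-1)=\sum_{a\in\mathcal R,\,b\in\mathcal C}m_aS_{ab}m_b=\sum_{\mathcal C}(\tau m_b-1).$$
Dividing by $n$ yields $K=T$.

**Part 2.** Let the common variance be $s$. Then (2) is solved by $\tau=\sqrt s(\sqrt K+\sqrt T)$, with $m=(sK)^{-1/2}$ on $\mathcal R$, $m=(sT)^{-1/2}$ on $\mathcal C$, and $w$ uniform with mass $1/2$ on each side. Conditions (2) are sufficient for optimality in the convex problem (1). Substitute in (3).

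**Part 3.** Equal rows of $P$ have equal entries of $m$, and so do equal columns. For $a\in\mathcal R$ and $b\in\mathcal C$, the matrix $F$ from the proof of Lemma A.1 therefore contains a constant block with entries $m_aS_{ab}m_b$, of size at least $\pi nK\times\pi nT$. As $\|F\|=1$, we get $m_am_b\le(\pi s_-\sqrt{KT})^{-1}$. Using the vector from part 2 with $s=s_+$ in (1) gives $\tau^2\le s_+(\sqrt K+\sqrt T)^2$. Now use (3) and (4).

**Part 4.** From $\|F\|=1$ we get $\|m_{\mathcal R}\|\,\|m_{\mathcal C}\|\le Cn$. Since $m\ge1/\tau$, this gives $\|m\|^2\le Cn$. If rows or columns $a,a'$ are within distance $\varepsilon$, then (2) gives $|1/m_a-1/m_{a'}|\le C\varepsilon$.

Suppose that $m_a\ge1$, and take $\varepsilon=\max(\varepsilon_n,1/m_a)$. At least $c\varepsilon n$ entries of $m$ exceed $c/\varepsilon$, so $Cn\ge cn/\varepsilon$. Thus $\varepsilon$ is bounded below, and so is $1/m_a$ for large $n$. ∎

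### A.5 Proof of Theorem 3.3

*Proof.* The reference matrix $P=p\mathbf 1\mathbf 1^\top$ satisfies Assumptions 1 and 2 with $r=1$. Divide all data and mean matrices by $\sqrt{p(1-p)}$, which leaves $\psi_n^*/\psi_n$ unchanged. Then $\tau=\sqrt K+\sqrt T$. The vector $m(z)$ takes a value $m_1$ on $\mathcal R$ and a value $m_2$ on $\mathcal C$, where
$$zm_1=1+Tm_1m_2,\qquad zm_2=1+Km_1m_2.$$
On $[\tau,\infty)$, the product $m_1m_2$ decreases continuously and strictly from $1/\theta_c$ to zero. At the point where it equals $1/\bar x$,
$$z^2=\frac{(\bar x+K)(\bar x+T)}{\bar x},\qquad zm_1=1+\frac T{\bar x}.\tag{11}$$

Consider any $B=\Pi B$ of rank at most two, with $\sigma_1(B)\to\infty$ and $\sigma_2(B)^2\to x$. Here $\beta_2(z)^2=\sigma_2(B)^2m_1m_2$. By Lemma A.4, the second singular value of $n^{-1/2}E+B+R$ converges to the value $z$ in (11). Let $u$ be its left singular vector.

Apply (7) with $D$ the coordinate projection onto $\mathcal R$. Then $\mathcal S[MDM]$ equals $Km_1^2$ on $\mathcal C$ and zero on $\mathcal R$, so $2\|(My)_{\mathcal R}\|^2\to1-Km_1^2$. By (8) and (11),
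$$z\|u^k-\bar u\|^2\to c_KKzm_1^2=c_K\Lambda(x),\qquad\|\Pi u\|^2=1-\sum_k\|u^k-\bar u\|^2\to1-(K-1)m_1^2.\tag{12}$$

By Lemma A.6, this applies to the data with $x=\theta$. For the resample, $B=z_1\Pi u_1v_1^\top+z_2\Pi u_2v_2^\top$. Here $v_1\perp v_2$. Also $\Pi u_1=u_1+o_P(1)$, so $\langle\Pi u_1,\Pi u_2\rangle=o_P(1)$. Hence, by (11) and (12),
$$\sigma_2(B)^2=z_2^2\|\Pi u_2\|^2+o_P(1)\to\frac{(\bar\theta+K)(\bar\theta+T)}{\bar\theta}-(K-1)\Big(1+\frac T{\bar\theta}\Big)^2=\theta^*.$$
So (12) applies to the resample with $x=\theta^*$. In both cases the first dimension is negligible by part 3 of Theorem 3.4, and (9) gives the stated limit.

The function $\Lambda$ is strictly decreasing on $[\theta_c,\infty)$. The difference $\theta^*-\bar\theta$ is strictly increasing in $\bar\theta$ and vanishes at $\theta_0$. The limiting ratio is therefore below one if $\bar\theta>\theta_0$, and above one if $\theta_c<\theta<\theta_0$. Finally, $\theta^*=\kappa_0\theta_c$ when $\bar\theta=\theta_c$, so $\theta_c<\theta_0$ exactly when $\kappa_0<1$. ∎

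## References

Ajanki, O., Erdős, L. and Krüger, T. (2019) Quadratic vector equations on complex upper half-plane. *Memoirs of the AMS*, 261.

Baik, J., Ben Arous, G. and Péché, S. (2005) Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 1643–1697.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023) Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 419–487.

Bandeira, A. S., Cipolloni, G., Schröder, D. and van Handel, R. (2024) Matrix concentration inequalities and free probability II. arXiv:2406.11453.

Baum, M., Sanna Passino, F. and Gandy, A. (2024) Doubly unfolded adjacency spectral embedding of dynamic multiplex graphs. arXiv:2410.09810.

Baum, M., Sanna Passino, F. and Gandy, A. (2025) Statistical hypothesis testing for differences between layers in dynamic multiplex networks. arXiv:2512.03983.

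Benaych-Georges, F. and Nadakuditi, R. R. (2012) The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111, 120–135.

Bigot, J. and Male, C. (2021) Freeness over the diagonal and outliers detection in deformed random matrices with a variance profile. *Information and Inference*, 10. arXiv:1907.07753.

Brailovskaya, T. and van Handel, R. (2024) Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34. arXiv:2201.05142.

Cipolloni, G., Erdős, L. and Henheik, J. (2023) Eigenstate thermalisation at the edge for Wigner matrices. arXiv:2309.05488.

Davis, E., Gallagher, I., Lawson, D. J. and Rubin-Delanchy, P. (2023) A simple and powerful framework for stable dynamic network embedding. arXiv:2311.09251.

Dilworth, E., Davis, E. and Lawson, D. J. (2025) Valid bootstraps for network embeddings with applications to network visualisation. *UAI*. arXiv:2410.20895.

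El Karoui, N. and Purdom, E. (2019) The non-parametric bootstrap and spectral analysis in moderate and high-dimension. *AISTATS*.

Erdős, L., Krüger, T. and Schröder, D. (2019) Random matrices with slow correlation decay. *Forum of Mathematics, Sigma*, 7, e8.

Latała, R. (2005) Some estimates of norms of random matrices. *Proceedings of the AMS*, 133, 1273–1282.

Lehner, F. (1999) Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121, 453–486.

Levin, K. and Levina, E. (2025) Bootstrapping networks with latent space structure. *Electronic Journal of Statistics*, 19, 745–791.

Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026) Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

Riabov, V. and Erdős, L. (2024) Eigenstate thermalization hypothesis for Wigner-type matrices. arXiv:2403.10359.

Taing, R. and Levin, K. (2026) On the effect of misspecifying the embedding dimension in low-rank network models. *ICML*. arXiv:2601.06014.

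Talagrand, M. (1995) Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 73–205.

Tang, M., Athreya, A., Sussman, D. L., Lyzinski, V., Park, Y. and Priebe, C. E. (2017) A semiparametric two-sample hypothesis testing problem for random graphs. *Journal of Computational and Graphical Statistics*, 26, 344–354.
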